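# On the necessity of upper semicontinuous selections for implicit quasivariational inequalities of integral type

Claude

*Autonomous unpublished manuscript*

We prove a converse of the classical existence theorem for quasivariational inequalities. We consider implicit problems in $L^2(0,1;X)$, where $X$ is a separable Banach space. They are generated pointwise by Borel data which do not depend on the variable of integration and which satisfy standard convexity, compactness and growth conditions. We show that these problems are solvable, for all right-hand sides and all continuous constraint multifunctions with nonempty closed convex values on compact convex sets, if and only if an operator associated with the data contains a norm-to-weak\* upper semicontinuous multifunction with nonempty convex weak\* compact values. When $X$ is infinite-dimensional, solvability in all spaces of step functions is shown to be strictly weaker.

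**Keywords:** Implicit quasivariational inequality, discontinuous multifunction, upper semicontinuous selection, superposition operator, Borel determinacy.

**Mathematics Subject Classification 2020:** 49J40, 49J53, 47J20, 54C65.

## 1 INTRODUCTION

Let $X\ne\{0\}$ be a real separable Banach space and put $\mathcal X=L^2(0,1;X)$. Let $C$ be a subset of a Hausdorff topological vector space, and let $\Phi:X\to2^C$ and $\psi:X\times C\times X\to\mathbb R$ be given. For a convex set $K\subset\mathcal X$, a multifunction $\Gamma:K\to2^K$ and a functional $h\in\mathcal X^*$, we look for $\hat x\in K$ and a measurable map $\hat z:[0,1]\to C$ such that

$$
\begin{gathered}
\hat x\in\Gamma(\hat x),\qquad \hat z(\omega)\in\Phi(\hat x(\omega))\ \text{ a.e.},\\
\int_0^1\psi(\hat x(\omega),\hat z(\omega),y(\omega))\,d\omega\le\langle h,\hat x-y\rangle\quad\forall y\in\Gamma(\hat x).
\end{gathered}\tag{1}
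$$

We denote this problem by $IQVI(K,\Gamma,h)$. It is the implicit quasivariational inequality of Cubiotti and Yao [8] for data acting pointwise on a function space. When $C\subset X^*$ and $\psi(x,z,y)=\langle z,x-y\rangle$, it is the generalized quasivariational inequality for the superposition operator of $\Phi$.

The existence theorem of Chan and Pang [5] requires an upper semicontinuous operator. Much work has been devoted to weakening this hypothesis; see [3, 7, 8, 20, 21] for finite dimensions and [2, 9, 15] for infinite dimensions. In [9] the constraint multifunction is Hausdorff lower semicontinuous and its values have relative interior points. Kien, Wong and Yao [15, Theorem 3.3] dispense with these two assumptions. Among their hypotheses is instead the closedness of the set

$$\{(x,y):\ \inf_{z\in\Phi(x)}\psi(x,z,y)\le0\},\tag{2}$$

which they regard as a restrictive price for general constraints. This raises the question of how much continuity existence really requires.

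Our purpose is to answer this question for problem (1). Under assumptions (A1)–(A4) below, which impose only Borel measurability and growth in $x$, we prove the following alternative. Either (1) has no solution for some $h$ and some continuous $\Gamma$ with nonempty closed convex values on a compact convex set, or the data contain an upper semicontinuous operator, in a sense made precise in Section 2. In the second case the problems for that operator satisfy the closedness condition of [15], and their solutions yield solutions of (1). For this class of problems, then, the price cannot be avoided.

The closest earlier results known to us are of a different kind. Tian [19] characterizes the solvability of one given minimax inequality by a recursive transfer condition. He and Yannelis [12] use local upper semicontinuous selections as a sufficient condition for existence, and Khan and Uyanık [14] relate local selections to global ones. It is also classical that continuity of a superposition operator forces continuity of its generating function [1]. Here the hypothesis is solvability alone.

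The difficulty is that the absence of a selection does not directly provide a discontinuity to exploit. We obtain an obstruction from an infinite game of Wadge type (see [13, Section 21.E]) and Martin's determinacy theorem [16]. We then convert it into a constraint multifunction with the help of the Lebesgue differentiation theorem. Theorem 3.2 shows that finitely many copies of the data cannot replace this construction.

Section 2 contains the assumptions and two auxiliary propositions. The main results are stated and proved in Section 3.

## 2 PRELIMINARIES

We write $\mathbb N=\{1,2,\dots\}$ and denote Lebesgue measure by $|\cdot|$. The closed unit ball $B$ of $X^*$ always carries the weak\* topology, in which it is compact and metrizable. We fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. The dual $\mathcal X^*$ is identified with the space of weak\* measurable maps $\xi:[0,1]\to X^*$ with $\|\xi(\cdot)\|\in L^2$ (see [4]).

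Let $K$ be a nonempty compact convex set in a Banach space. We call $\Gamma:K\to2^K$ *admissible* if it is lower semicontinuous (l.s.c.), has nonempty closed convex values, and the set $M=\{x\in K:x\in\Gamma(x)\}$ is closed. A Hausdorff continuous multifunction with nonempty closed convex values is admissible.

An *u.s.c. selection* of $F:X\to2^{X^*}$ is a norm-to-weak\* upper semicontinuous multifunction $\Psi$ with nonempty convex weak\* compact values such that $\Psi(x)\subset F(x)$ for all $x$. For multifunctions with closed values in $B$, upper semicontinuity is equivalent to closedness of the graph.

We shall use the following known results.

**(T1)** (Michael [17]) A l.s.c. multifunction from a metric space into the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph.

**(T2)** (Fan [10]) Let $P$ be a nonempty compact convex set in a Hausdorff topological vector space and $Q$ a nonempty convex set. If $\varphi:P\times Q\to\mathbb R$ is convex and l.s.c. in the first variable and concave in the second, then $\min_P\sup_Q\varphi=\sup_Q\min_P\varphi$.

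**(T3)** ([13, Theorems 18.1 and 18.18]) A Borel subset of a product of two Polish spaces has a universally measurable selection over its projection. If its sections are compact, its projection is Borel.

**(T4)** (Martin [16]; [13, Theorem 20.5]) In an infinite two-person game with perfect information, played on a nonempty tree without terminal nodes and having a Borel winning set, one of the players has a winning strategy.

Throughout the paper the data satisfy the following conditions.

**(A1)** $C$ is a Polish space in its relative topology, and $\Phi$ has a Borel graph and nonempty compact convex values.

**(A2)** $\psi$ is Borel. For $z\in\Phi(x)$, the function $\psi(x,z,\cdot)$ is concave on $X$ and $\psi(x,z,x)=0$.

**(A3)** $\psi(x,\cdot,y)$ is convex and l.s.c. on $\Phi(x)$.

**(A4)** There is $c>0$ such that $|\psi(x,z,y)|\le c(1+\|x\|^2+\|y\|^2)$ whenever $z\in\Phi(x)$.

Put

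$$f(x,y)=\min_{z\in\Phi(x)}\psi(x,z,y),\qquad A(x)=\{\xi\in X^*: f(x,y)\le\langle\xi,x-y\rangle\ \ \forall y\in X\}.$$

The function $f(x,\cdot)$ is concave and locally bounded, hence continuous. By (T3), each set $\{x:f(x,y)\le r\}$ is Borel. Thus $f$ is jointly Borel.

The set $A(x)$ is the subdifferential of $-f(x,\cdot)$ at $x$. It is therefore nonempty, convex and weak\* compact, and

$$\max_{\xi\in A(x)}\langle\xi,v\rangle=-\lim_{n\to\infty}nf(x,x+v/n)\tag{3}$$

is a Borel function of $x$. Taking $\|v\|=1+\|x\|$ in the inequality $\langle\xi,v\rangle\le-f(x,x+v)$, we get

$$A(x)\subset\rho(x)B,\qquad\text{where }\rho(x)=5c(1+\|x\|).$$

If $\psi(x,z,y)=\langle z,x-y\rangle$ and $\Phi(x)\subset X^*$ is convex and weak\* compact, then $A(x)=\Phi(x)$.

The first proposition is of a well-known type (compare [2, 3]). We include its short proof.

**PROPOSITION 2.1** *Let $K$ be a nonempty compact convex set in a Banach space and let $\Gamma:K\to2^K$ be admissible. Let $G:K\times K\to\mathbb R$ be l.s.c. and concave in the second variable, with $G(x,x)=0$. Then there is $\hat x\in\Gamma(\hat x)$ such that $G(\hat x,y)\le0$ for all $y\in\Gamma(\hat x)$.*

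*Proof* Suppose not. By (T1), for each $w\in M$ there is a continuous selection $s_w$ of $\Gamma$ with $G(w,s_w(w))>0$. The open sets $\{x:G(x,s_w(x))>0\}$, together with $K\setminus M$, cover $K$. Attach any continuous selection of $\Gamma$ to $K\setminus M$, and combine these selections by a finite partition of unity subordinate to the cover.

The result is a continuous selection of $\Gamma$, which has a fixed point $x$ by Schauder's theorem. Since $x\in M$, it is a convex combination of points $y$ with $G(x,y)>0$. Concavity gives $G(x,x)>0$, a contradiction. $\square$

**PROPOSITION 2.2** *Let $D\subset\mathcal X$ be convex, $x\in D$ and $h\in\mathcal X^*$. The following assertions are equivalent:*

*(a) there is a measurable $z$ with $z(\omega)\in\Phi(x(\omega))$ a.e. and $\int\psi(x,z,y)\,d\omega\le\langle h,x-y\rangle$ for all $y\in D$;*

*(b) $\int f(x,y)\,d\omega\le\langle h,x-y\rangle$ for all $y\in D$;*

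*(c) there is $\xi\in\mathcal X^*$ with $\xi(\omega)\in A(x(\omega))$ a.e. and $\langle\xi-h,y-x\rangle\ge0$ for all $y\in D$.*

*Proof* Clearly (a) implies (b).

Assume (b). The functional $\varphi(y)=-\int f(x,y)\,d\omega$ is convex and bounded on bounded sets, hence continuous, and $x$ minimizes $\varphi-h$ on $D$. So there is $\xi\in\partial\varphi(x)$ with $\langle\xi-h,y-x\rangle\ge0$ on $D$. Let $X_0$ be a countable dense subset of $X$. Apply the subgradient inequality to functions equal to $y_0\in X_0$ on a measurable set and to $x$ elsewhere. It follows that, almost everywhere,

$$f(x(\omega),y_0)\le\langle\xi(\omega),x(\omega)-y_0\rangle\quad\forall y_0\in X_0.$$

This gives (c).

Assume (c), and choose Borel representatives of $x$ and $\xi$. By (T2), for almost every $\omega$ there is $z\in\Phi(x(\omega))$ such that

$$\psi(x(\omega),z,y_0)\le\langle\xi(\omega),x(\omega)-y_0\rangle\quad\forall y_0\in X.$$

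By continuity it suffices to require this for $y_0\in X_0$, so such pairs $(\omega,z)$ form a Borel set. A measurable selection given by (T3) satisfies (a). $\square$

## 3 EXISTENCE RESULTS

Our main result is the following characterization.

**THEOREM 3.1** *Let $X\ne\{0\}$ be a separable Banach space and assume (A1)–(A4). The following assertions are equivalent:*

*(i) $IQVI(K,\Gamma,h)$ has a solution for every nonempty compact convex $K\subset\mathcal X$, every admissible $\Gamma:K\to2^K$ and every $h\in\mathcal X^*$;*

*(ii) the same holds for those admissible $\Gamma$ which are Hausdorff continuous;*

*(iii) $A$ has an u.s.c. selection;*

*(iv) there is $g:X\times X\to\mathbb R$ with $g\ge f$ such that, for all $x$ and $y$, $g(x,x)=0$, $g(\cdot,y)$ is l.s.c. and $g(x,\cdot)$ is concave.*

*When they hold, $g$ can be chosen jointly l.s.c.*

The conditions on $g$ are those of the concave form of Ky Fan's inequality [11].

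*Proof* Let $\Psi$ be an u.s.c. selection of $A$ and put

$$g(x,y)=\min_{\xi\in\Psi(x)}\langle\xi,x-y\rangle.$$

Since $\Psi$ is locally bounded and has a closed graph, $g$ is jointly l.s.c. It has the other properties in (iv), and $|g(x,y)|\le\rho(x)\|x-y\|$. By Fatou's lemma, the function

$$G(x,y)=\int g(x,y)\,d\omega-\langle h,x-y\rangle$$

is l.s.c. on $\mathcal X\times\mathcal X$. Proposition 2.1 gives $\hat x\in\Gamma(\hat x)$ with $G(\hat x,\cdot)\le0$ on $\Gamma(\hat x)$. As $f\le g$, Proposition 2.2 yields a solution of (1). Thus (iii) implies (iv) and (i).

Assume (iv). The convex function $-g(x,\cdot)$ is bounded above by $-f(x,\cdot)$, hence continuous. Its subdifferential at $x$,

$$\Psi(x)=\{\xi:g(x,y)\le\langle\xi,x-y\rangle\ \ \forall y\in X\},$$

is a nonempty convex weak\* compact subset of $A(x)$. Since each $g(\cdot,y)$ is l.s.c., $\Psi/\rho$ has a closed graph in $X\times B$. This proves (iii).

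Obviously (i) implies (ii). It remains to show that (ii) implies (iii). Suppose that $A$ has no u.s.c. selection. Then neither has $F=A/\rho:X\to2^B$. We construct an unsolvable problem in three lemmas.

Let $\{(v_m,\theta_m)\}$ be a dense sequence in $X\times\mathbb R$, and put

$$\ell_m(\xi)=\langle\xi,v_m\rangle+\theta_m,\qquad L_m=1+\|v_m\|+|\theta_m|.$$

Thus $|\ell_m|\le L_m$ on $B$. Let $\mathcal T=(\mathbb N\cup\{\infty\})^{\mathbb N}$, where $\mathbb N\cup\{\infty\}$ is the one-point compactification of $\mathbb N$.

**LEMMA 3.1** *There exist continuous maps $\chi:\mathcal T\to X$ and $\alpha_m:\mathcal T\to[0,1]$, $m\in\mathbb N$, and clopen sets $O_1\subset O_2\subset\cdots\subset\mathcal T$ with the following properties:*

*(a) if $\tau\notin\bigcup_tO_t$, then there is $m$ such that $\tau_m=\infty$ and $\ell_m\le0$ on $F(\chi(\tau))$;*

*(b) if $\tau\in O_t$, then $\alpha_m(\tau)=0$ unless both $m\le t$ and $\tau_m\le t$, and $\sum_m\alpha_m(\tau)\ell_m\ge1$ on $B$.*

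*Proof* By (3), the sets $T_m=\{x:\ell_m\le0\text{ on }F(x)\}$ are Borel.

Embed $X$ as a $G_\delta$ subset of the Hilbert cube, map the Cantor set continuously onto the cube, and let $Z$ be the preimage of $X$. We obtain a continuous closed surjection $\pi:Z\to X$. The space $Z$ is Polish and zero-dimensional, so we may regard it as a closed subset of $\mathbb N^{\mathbb N}$ (see [13, Theorems 4.14, 4.18 and 7.8]).

For each $m$, choose a finite set $Q_m\subset[0,1]$ containing $0$ such that every point of $[0,1]$ is within $2^{-m}/L_m$ of $Q_m$. Put $Q=\prod_mQ_m$.

Consider the following game. In round $t\in\mathbb N$, Player I chooses $n_t\in\mathbb N$ and $\beta_t\in Q_t$, subject to the rule that $(n_1,\dots,n_t)$ is an initial segment of a point of $Z$. Player II then *declares* a subset of $\{1,\dots,t\}$. We say that the play is *settled in round $t$* if

$$\sum_{m\le t}\beta_m\ell_m\ge1\quad\text{on }B$$

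and every $m\le t$ with $\beta_m>0$ has been declared in one of the first $t$ rounds. An infinite play produces a point $(n,\beta)\in Z\times Q$. Player I wins if the play is settled in some round, or if $\pi(n)\in T_m$ for some $m$ which is never declared. This condition is Borel, so (T4) applies.

Suppose that Player II has a winning strategy. Let $W_m$ be the set of $(n,\beta)\in Z\times Q$ against which this strategy eventually declares $m$. It is open and contains $\pi^{-1}(T_m)\times Q$. Since $Q$ is compact, the map $(n,\beta)\mapsto\pi(n)$ is closed. Hence

$$V_m=\{x:\pi^{-1}(x)\times Q\subset W_m\}$$

is an open set containing $T_m$. Define

$$\Psi(x)=\{\xi\in B:\ell_m(\xi)\le2\text{ for all }m\text{ with }x\in V_m\}.$$

This multifunction has convex values and a closed graph. If $\xi\in B\setminus F(x)$, then separation and density give $m$ with $\ell_m\le0$ on $F(x)$ and $\ell_m(\xi)>2$. Then $x\in V_m$, so $\xi\notin\Psi(x)$. Thus $\Psi(x)\subset F(x)$.

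Assume that $\Psi(x)=\emptyset$ for some $x$. By compactness there is a finite set $\sigma\subset\{m:x\in V_m\}$ with $\max_{m\in\sigma}\ell_m>2$ on $B$. By (T2), some convex combination of these functions exceeds $2$ on $B$. Rounding its coefficients, we obtain $\beta\in Q$, vanishing outside $\sigma$, such that $\sum_m\beta_m\ell_m\ge1$ on $B$. Let Player I play $(n,\beta)$, where $\pi(n)=x$. Every $m\in\sigma$ is eventually declared, so the play is settled and Player II loses. This is impossible. Hence $\Psi$ is an u.s.c. selection of $F$, contrary to our assumption.

Therefore Player I has a winning strategy. For $\tau\in\mathcal T$, let this strategy play against the declarations $\{m\le t:\tau_m\le t\}$, $t\in\mathbb N$, and denote the outcome by $(n(\tau),\beta(\tau))$. The first $t$ rounds depend only on the numbers $\min\{\tau_m,t+1\}$ with $m\le t$. They are thus locally constant in $\tau$.

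Let $O_t$ be the set of $\tau$ for which the play is settled in one of the first $t$ rounds, with $O_0=\emptyset$. Put

$$\chi(\tau)=\pi(n(\tau)),\qquad
\alpha_m(\tau)=\begin{cases}\beta_m(\tau)&\text{if }\tau\notin O_{m-1},\\0&\text{if }\tau\in O_{m-1}.\end{cases}$$

These maps are continuous and the sets $O_t$ are clopen. Property (a) holds because the strategy wins. Property (b) follows by considering the first round in which the play is settled. The lemma is proved.

The next lemma shows that one problem of the form (1) can enforce countably many approximate complementarity conditions. A linear change of variable allows us to replace $[0,1]$ by $[0,2]$ in (1), and we do so for the rest of the proof. Functions on $[0,1)$ are extended by zero.

**LEMMA 3.2** *Let $\Lambda$ be a countably infinite set and $U=[0,1]^\Lambda$. Let $a:U\to L^2(0,1;X)$ be continuous. For $k\in\Lambda$, let $d_k:U\to L^2(0,1;X)$ and $b_k:U\to\mathbb R$ be continuous, and let $\delta_k>0$.*

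*Then there exist a nonempty compact convex $K\subset\mathcal X$, a Hausdorff continuous admissible $\Gamma$ and $h\in\mathcal X^*$ with the following property. If $IQVI(K,\Gamma,h)$ has a solution, then there are $u\in U$ and $\xi\in\mathcal X^*$ such that $\xi(\omega)\in A(a(u)(\omega))$ a.e. on $[0,1)$ and, for all $k$,*

$$
\begin{aligned}
\langle\xi,d_k(u)\rangle+b_k(u)&\le\delta_k&&\text{if }u_k>0,\\
\langle\xi,d_k(u)\rangle+b_k(u)&\ge-\delta_k&&\text{if }u_k=0.
\end{aligned}\tag{4}
$$

*Proof* We may take $\Lambda=\mathbb N$. Choose $\kappa_k>0$ with $\rho(0)\max_U|b_k|/\kappa_k\le\delta_k/2$. Then choose mutually disjoint nondegenerate intervals $I_k,I_k',I_k''\subset[1,2]$ such that

$$\rho(0)|I_k'|\le\delta_k/2,\qquad\sum_k\kappa_k^2|I_k''|<\infty.$$

Put

$$h=-\sum_k\kappa_k1_{I_k''}e^*,\qquad
p_k(u)=d_k(u)+1_{I_k'}e+\frac{b_k(u)}{\kappa_k|I_k''|}1_{I_k''}e.$$

Choose $c_k>0$ with $c_k\max_U\|p_k\|\le2^{-k}$. The map

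$$\Theta(u,u',s)=a(u)+\sum_ku_k'1_{I_k}e+\sum_kc_ks_kp_k(u)$$

is continuous from $U\times U\times[-1,1]^{\mathbb N}$ into $\mathcal X$. Let $K$ be the closed convex hull of its range, which is compact.

For $x\in K$ put

$$u_k(x)=\frac1{|I_k|}\int_{I_k}\langle e^*,x\rangle\,d\omega,\qquad
s_k(x)=\frac1{c_k|I_k'|}\int_{I_k'}\langle e^*,x\rangle\,d\omega.$$

At the point $\Theta(u,u',s)$ these functionals take the values $u_k'$ and $s_k$. In particular $u(x)\in U$ for all $x\in K$. Let $\bar u(x)$ be the coordinatewise projection of $u(x)+s(x)$ onto $U$, and define

$$\Gamma(x)=\{\Theta(u(x),\bar u(x),w-u(x)):w\in U\}.$$

The expression in braces is affine in $w$ and continuous on the compact set $K\times U$. Hence $\Gamma$ is Hausdorff continuous and has nonempty compact convex values in $K$.

Let $(x,z)$ be a solution and write $u=u(x)$. Since $x\in\Gamma(x)$, there is $w\in U$ with $s(x)=w-u$ and $u=\bar u(x)$. The first equality gives $\bar u(x)=w$, so $w=u$ and $s(x)=0$. Consequently $x=a(u)$ on $[0,1)$, $x=0$ on each $I_k'\cup I_k''$, and

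$$\Gamma(x)=\Big\{x+\sum_kc_k(w_k-u_k)p_k(u):w\in U\Big\}.$$

Take $\xi$ as in Proposition 2.2(c). Varying one coordinate of $w$, we see that $\langle\xi-h,p_k(u)\rangle$ is nonpositive if $u_k>0$ and nonnegative if $u_k=0$. Moreover $-\langle h,p_k(u)\rangle=b_k(u)$, and $\|\xi(\omega)\|\le\rho(0)$ a.e. on $I_k'\cup I_k''$. Therefore

$$\big|\langle\xi-h,p_k(u)\rangle-\langle\xi,d_k(u)\rangle-b_k(u)\big|\le\delta_k,$$

and (4) follows. The lemma is proved.

**LEMMA 3.3** *The data of Lemma 3.2 can be chosen so that no pair $(u,\xi)$ with the stated properties exists.*

*Proof* The idea is to run one play of the game at each $\omega\in[0,1)$, with declaration times determined by $u$.

Let $\Lambda$ consist of the pairs $(m,J)$ and $(m,t)$, where $m,t\in\mathbb N$ and $J$ is a half-open dyadic subinterval of $[0,1)$. For $u\in U$ and $\omega\in[0,1)$ put

$$r_m(u,\omega)=\max\Big\{\max_{J\ni\omega}|J|\,u_{m,J},\ \max_{t\in\mathbb N}\frac{u_{m,t}}{t+1}\Big\},\qquad
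\tau_m(u,\omega)=\Big\lfloor\omega+\frac1{r_m(u,\omega)}\Big\rfloor,$$

with $\tau_m=\infty$ when $r_m=0$. Both inner maxima are taken over sequences which tend to zero uniformly in $u$. Hence they are attained, and $r_m(\cdot,\omega)$ is continuous.

For fixed $u$, the Borel function $r_m(u,\cdot)$ takes only countably many values. So $\omega+1/r_m(u,\omega)$ is an integer for only countably many $\omega$. It follows that

$$u^j\to u\quad\Longrightarrow\quad\tau(u^j,\omega)\to\tau(u,\omega)\ \text{ in }\mathcal T\text{ for a.e. }\omega.\tag{5}$$

Put $\epsilon_m=2^{-m-3}$ and

$$a(u)(\omega)=\chi(\tau(u,\omega)),\qquad N_t(u)=\{\omega\in[0,1):\tau(u,\omega)\notin O_t\}.$$

Define $\delta_{m,J}=\delta_{m,t}=\epsilon_m$ and

$$d_{m,J}(u)(\omega)=\frac{1_J(\omega)\,\alpha_m(\tau(u,\omega))}{|J|\,\rho(a(u)(\omega))}\,v_m,\qquad
b_{m,J}(u)=\frac{\theta_m}{|J|}\int_J\alpha_m(\tau(u,\omega))\,d\omega-2\epsilon_m,$$

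$$d_{m,t}(u)=0,\qquad b_{m,t}(u)=L_m|N_t(u)|-2\epsilon_m.$$

The set $\chi(\mathcal T)$ is compact and the sets $O_t$ are clopen. By (5) and bounded convergence, the maps $a$, $d_k$ and $b_k$ are continuous.

Suppose that $(u,\xi)$ has the properties in Lemma 3.2. We omit $u$ from the notation and put

$$\varphi_m(\omega)=\alpha_m(\tau(\omega))\,\ell_m\!\Big(\frac{\xi(\omega)}{\rho(a(\omega))}\Big).$$

Almost everywhere, the argument of $\ell_m$ lies in $F(\chi(\tau(\omega)))$ and $|\varphi_m|\le L_m$. Conditions (4) become

$$\int_J\varphi_m\le3\epsilon_m|J|\ \text{ if }u_{m,J}>0,\qquad\int_J\varphi_m\ge\epsilon_m|J|\ \text{ if }u_{m,J}=0,\tag{6}$$

$$L_m|N_t|\le3\epsilon_m\ \text{ if }u_{m,t}>0,\qquad L_m|N_t|\ge\epsilon_m\ \text{ if }u_{m,t}=0.\tag{7}$$

We first show that $|N_t|\to0$. For almost every $\omega\in\bigcap_tN_t$, Lemma 3.1(a) gives $m$ with $\tau_m(\omega)=\infty$ and $\varphi_m(\omega)\le0$. Then $u_{m,J}=0$ for all $J\ni\omega$. By (6), the averages of $\varphi_m$ over these intervals are at least $\epsilon_m$, so they do not converge to $\varphi_m(\omega)$. By the Lebesgue differentiation theorem, applied to the countably many functions $\varphi_m$, the set $\bigcap_tN_t$ is null. Since the sets $N_t$ decrease, $|N_t|\to0$.

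By (7), for each $m$ there is therefore a least integer $t_m$ with $u_{m,t_m}>0$. Hence

$$\tau_m(\omega)\le1+\frac{t_m+1}{u_{m,t_m}}\quad\text{for all }\omega.$$

Thus all the points $\tau(\omega)$ lie in one compact subset of $\mathcal T$ on which every coordinate is finite. By Lemma 3.1(a), this set is covered by the increasing open sets $O_t$. It is therefore contained in one of them, say $O_{t^*}$. Lemma 3.1(b) gives

$$\sum_{m\le t^*}\varphi_m\ge1\quad\text{a.e. on }[0,1).\tag{8}$$

We now estimate each term separately. Let $E_m$ be the union of the intervals $J$ with $u_{m,J}>0$. It is the disjoint union of the maximal such intervals, so (6) yields

$$\int_{E_m}\varphi_m\le3\epsilon_m.$$

If $\omega\notin E_m$, then $r_m(\omega)\le1/(t_m+1)$ and so $\tau_m(\omega)>t_m$. If also $\omega\notin N_{t_m}$, then $\alpha_m(\tau(\omega))=0$ by Lemma 3.1(b). Hence, by (7),

$$\int_{[0,1)\setminus E_m}\varphi_m\le L_m|N_{t_m}|\le3\epsilon_m.$$

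Integrating (8), we obtain $1\le6\sum_m\epsilon_m=3/4$, a contradiction. The lemma is proved.

Lemmas 3.2 and 3.3 give a problem without solutions whose constraint multifunction is admissible and Hausdorff continuous. Thus (ii) fails, and the theorem is proved. $\square$

For generalized quasivariational inequalities the result takes the following form.

**COROLLARY 3.1** *Let $\psi(x,z,y)=\langle z,x-y\rangle$. Let $\Phi:X\to2^{X^*}$ have nonempty convex weak\* compact values, with $\Phi(x)\subset c(1+\|x\|)B$ for some $c>0$. Assume that $x\mapsto\max_{z\in\Phi(x)}\langle z,v\rangle$ is Borel for each $v\in X$. Then assertion (i) of Theorem 3.1 holds if and only if $\Phi$ has an u.s.c. selection. For single-valued $\Phi$, it holds if and only if $\Phi$ is norm-to-weak\* continuous.*

*Proof* Apply Theorem 3.1 with $C=B$, the multifunction $\Phi(x)/(c(1+\|x\|))$ and the function $c(1+\|x\|)\langle z,x-y\rangle$. The graph is Borel because it is defined by countably many support inequalities. The associated operator $A$ is $\Phi$. $\square$

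As an application, solvability singles out Clarke's generalized gradient $\partial_Cj$.

**COROLLARY 3.2** *Let $j:X\to\mathbb R$ be Lipschitz. Let $\Phi$ and $\psi$ be as in Corollary 3.1, with $\Phi(x)=\{\nabla j(x)\}$ at every point where $j$ is Gâteaux differentiable. Then assertion (i) of Theorem 3.1 holds if and only if $\partial_Cj(x)\subset\Phi(x)$ for all $x$.*

*Proof* The multifunction $\partial_Cj$ is bounded and has a closed graph and nonempty convex values [6, Section 2.1]. So the inclusion provides an u.s.c. selection.

Conversely, an u.s.c. selection of $\Phi$ equals $\{\nabla j\}$ at all points of differentiability. Its value at $x$ therefore contains the weak\* closed convex hull of all weak\* limits of $\nabla j(x_n)$ with $x_n\to x$. In a separable Banach space this hull is $\partial_Cj(x)$, by [18]. $\square$

The following example shows why Theorem 3.1 is stated in a function space.

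**Example 3.1** Let $X=\mathbb R$ and $\psi(x,z,y)=z(x-y)$. Let $\Phi(x)=\sin(1/x)$ for $x\ne0$ and $\Phi(0)=0$. Then the one-dimensional problem is solvable for every $h\in\mathbb R$ and every admissible $\Gamma$ on a compact interval.

Indeed, replace $\Phi$ by zero on $[-1/(n\pi),1/(n\pi)]$. The new function is continuous, so Proposition 2.1 gives a solution $x_n$. If some $x_n$ lies outside the corresponding interval, it solves the original problem. Otherwise $x_n\to0$, and $0$ is a solution because $\Gamma$ is admissible.

Nevertheless, by Corollary 3.1, some problem (1) in $L^2(0,1)$ has no solution. If $\Phi(0)$ is replaced by a compact interval, assertion (i) holds exactly when that interval contains $[-1,1]$.

In infinite dimensions, even all finite powers of the operator may fail to detect the obstruction.

**THEOREM 3.2** *Let $X$ be an infinite-dimensional separable Banach space and $\psi(x,z,y)=\langle z,x-y\rangle$. There is $\Phi:X\to2^B$ satisfying the assumptions of Corollary 3.1 such that:*

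*(a) $IQVI(K,\Gamma,h)$ is solvable for every $h$ and every admissible $\Gamma$, whenever the nonempty compact convex set $K$ consists of step functions over a fixed finite measurable partition of $[0,1]$;*

*(b) $\Phi$ has no u.s.c. selection, so assertion (ii) of Theorem 3.1 fails.*

*Proof* For each $n\in\mathbb N$, choose $w_{n,0},\dots,w_{n,n}\in\ker e^*$ with sum zero, any $n$ of them being linearly independent. Choose $\eta_{n,j}\in X^*$ with $\langle\eta_{n,j},w_{n,i}\rangle=-1$ for $i\ne j$, and $\gamma_n>0$ with $\gamma_n\|\eta_{n,j}\|\le1/4$ for all $j$. Put

$$H=\{z\in B:\langle z,e\rangle\le-1/2\},\qquad H_{n,j}=\{z\in B:\langle z,w_{n,j}\rangle\le\gamma_n\langle z,e\rangle\}.$$

Then

$$0\in\bigcap_jH_{n,j}\subset\{z:\langle z,e\rangle\ge0\},\qquad-\tfrac34e^*+\gamma_n\eta_{n,j}\in H\cap\bigcap_{i\ne j}H_{n,i}.\tag{9}$$

In the interval $J_n=(1/(n+1),1/n)$ choose a countable compact set $S_n$ whose $n$th derived set is a single point. Splitting it according to Cantor–Bendixson rank, we get a partition into nonempty sets $S_{n,0},\dots,S_{n,n}$ with $S_{n,j}\subset\overline{S_{n,j+1}}$ for $j<n$. Define

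$$\Phi(x)=\begin{cases}H&\text{if }x=0,\\H_{n,j}&\text{if }x=re,\ r\in S_{n,j},\\B&\text{otherwise.}\end{cases}$$

Since $\Phi$ is constant outside a countable set, the measurability assumption holds.

Suppose that $\Psi$ is an u.s.c. selection. By downward induction on $j$, using the closed graph and the compactness of $B$, the set $\Psi(re)$ meets $H_{n,j}\cap\dots\cap H_{n,n}$ for every $r\in S_{n,j}$. Take $j=0$ and let $n\to\infty$. By (9), $\Psi(0)$ contains some $z$ with $\langle z,e\rangle\ge0$. This contradicts $\Psi(0)\subset H$ and proves (b).

To prove (a), let the partition consist of $N$ sets of positive measure, and identify step functions with $N$-tuples. Since $\Gamma$ is admissible, the set

$$\Sigma=\{(x,z)\in K\times B^N:\ x\in\Gamma(x),\ \langle z-h,x-y\rangle\le0\ \ \forall y\in\Gamma(x)\}$$

is compact. Put $q(x)=(\langle e^*,x_i\rangle)_{i\le N}$, and $P(r)=\prod_i\Phi(r_ie)$ for $r\in\mathbb R^N$. Since $\Phi=B$ outside the line $\mathbb Re$, we have $P(q(x))\subset\prod_i\Phi(x_i)$.

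Suppose that there is no solution. Then each $r$ lies outside the compact set

$$\{q(x):(x,z)\in\Sigma\text{ for some }z\in P(r)\}.$$

Choose an open neighborhood $V(r)$ of $r$ disjoint from this set. We take it so small that every $r'\in V(r)$ satisfies

$$r_i\in S_n\ \Rightarrow\ r_i'\in J_n,\qquad r_i=0\ \Rightarrow\ r_i'\notin J_1\cup\dots\cup J_N.$$

The compact set $q(K)\subset\mathbb R^N$ has covering dimension at most $N$. So it has a finite cover by relatively open sets $V_l\subset V(r^l)$ in which each point belongs to at most $N+1$ sets. Define

$$\Psi(x)=\bigcap\{P(r^l):q(x)\in V_l\},\qquad x\in K.$$

This multifunction has a closed graph and convex values. The $i$th factor of $\Psi(x)$ is an intersection of at most $N+1$ sets, each equal to $B$, $H$ or some $H_{n,j}$. Only one value of $n$ can occur, because the intervals $J_n$ are disjoint. If $H$ occurs as well, then $n>N$, so at least one $H_{n,j}$ is absent. By (9), $\Psi(x)\ne\emptyset$.

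Apply Proposition 2.1 to $G(x,y)=\min_{z\in\Psi(x)}\langle z-h,x-y\rangle$, and then apply (T2). We obtain $(x,z)\in\Sigma$ with $z\in\Psi(x)$. For some $l$ we then have $q(x)\in V(r^l)$ and $z\in P(r^l)$. This contradicts the choice of $V(r^l)$ and proves (a). $\square$

To summarize, Theorem 3.1 identifies all data satisfying (A1)–(A4) for which problem (1) is always solvable under admissible constraints on compact convex sets. For such data, solutions can be obtained from a function $G$ whose level set $\{G\le0\}$ is closed, which is the condition imposed on (2) in [15]. Any hypothesis on $(\Phi,\psi)$ that guarantees existence in this generality must imply that $A$ has an u.s.c. selection.

The theorem concerns the whole family of problems, with all right-hand sides. It does not restrict an individual solvable problem or an operator which does not act pointwise, so it does not conflict with the existence results cited in the introduction. We have not treated data depending explicitly on $\omega$, and we do not know whether Borel measurability can be weakened.
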